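# Doubling the Knapsack for Perishable Items: The Space Needed to Attain the Lagrangian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knapsack Problem for Perishable Items becomes a linear program if the capacity $W$ has to be respected in each period only on average. We ask how large a real knapsack must be to deliver what this relaxation promises. Measure space in units of the largest item, suppose that every item stays unsold in a period with probability at least $p_*>0$, and put $L=\ln(2W/p_*)$. We show that capacity $2W+O(\sqrt{WL}+L)$ suffices: a randomized policy makes every item perish with at most its relaxed probability, whatever the number of items, the deadlines and the costs. The factor 2 is best possible. If the probabilities may grow by a factor $1+\varepsilon$, the leading term drops to $W$, with $L$ increased by $\ln(1/\varepsilon)$.

## 1 Introduction

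### 1.1 Motivating Problem: Sizing the Promotion Shelf

A grocer plans the promotion of perishable products on the basis of expected sales. The plan fits the promotion shelf on average, and it predicts how much food will be thrown away. Actual sales fluctuate, so on some days the plan will not fit. How much larger must the shelf be for the prediction to be met?

One might expect a safety margin of a few standard deviations to do. The difficulty is that waste under a good plan is itself a rare event. A very unlikely overflow can therefore account for most of it, and a product with a long shelf life is exposed to many overflows.

### 1.2 Our Question and Knapsack Problem Literature

Jacko and Niño-Mora [11] introduced the Knapsack Problem for Perishable Items (KPPI), whose objective is the expected cost of the items that perish. They proposed a heuristic that solves a 0-1 knapsack problem with marginal productivity indices (MPIs) as values, and they measured its relative suboptimality gap experimentally. The approach was developed further in [10].

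Worst-case guarantees for neighboring models concern the reward collected. The myopic policy earns half of the optimum in a class of stochastic depletion problems [3]. For serving customers who leave at random there are constant-factor approximations [5, 17] and a quasi-polynomial approximation scheme [15]. Such guarantees do not bound the relative cost: a policy that sells 99% of what the optimum sells may waste arbitrarily many times more.

We bound the cost itself, and pay for this in space. This type of comparison is known as resource augmentation in scheduling [12, 14], and it is also the form of the Bulow–Klemperer theorem for auctions [2]. We are not aware of any such result for the KPPI.

### 1.3 Bandit Problem Literature

The KPPI is a finite-horizon restless bandit problem, and our benchmark is the period-by-period version of Whittle's relaxation [16]. For a fixed horizon and $N$ arms with proportional capacity, policies are known whose additive gap to this bound is $o(N)$ [9] and $O(\sqrt N)$ [1]. Under non-degeneracy the gap is smaller still [6, 18]. Additive bounds for fully heterogeneous arms have been obtained under the average-reward criterion [19].

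Those results cover general arms and need no extra capacity. Ours are specific to perishable items, but they are multiplicative, hold item by item, and are uniform in the horizon and the number of items.

We borrow several ideas. Simulated copies of the arms drive the policy of [8]. The distinction between loose and tight jobs comes from machine minimization [4]. Lemma 2.6 is an elementary relative of the fact that Carleson families are sparse [13], and Lemma 2.8 is an exponential drift argument in the style of [7].

### 1.4 Paper Overview

For items that stay unsold in a period with probability at least $p_*>0$, we obtain (1) a policy that matches the relaxation item by item with capacity $2W+O(\sqrt{WL}+L)$, (2) a policy that matches it within a factor $1+\varepsilon$ with leading term $W$, and (3) examples showing that the factor 2 and some dependence on $p_*$ are unavoidable, and that no fixed enlargement gives the MPI heuristic a bounded relative gap.

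Our policies are randomized and are not index policies. We have not optimized the constants. Section 2 states the results and proves the upper bounds, and Section 3 contains the examples.

## 2 Knapsack Problem for Perishable Items with Extra Space

There are $I$ independent items. Item $i$ has a volume $w_i$, a deadline $T_i\ge1$ and a cost $c_i>0$. At each epoch $t=0,1,\dots$ we select items that fit in the knapsack. Item $i$ stays unsold during period $t$ with probability $p_i$ if it is selected, and with probability $q_i>p_i$ if it is rested. If it is unsold at epoch $T_i$, it perishes at discounted cost $\beta^{T_i}c_i$. Let $T=\max_iT_i$, and let $\mathrm{OPT}(W)$ be the least expected cost with capacity $W$.

We scale volumes so that $w_i\le1\le W$. **Throughout, we assume $p_i\ge p_*>0$.** Put
$$r_i=1-p_i,\qquad d_i=1-p_i/q_i,\qquad \tau_i=\lceil1/r_i\rceil,\qquad \lambda=1+\lceil\log_2(1/p_*)\rceil .$$
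Then $d_i\le r_i$ and $1\le r_i\tau_i\le2$. The inequality $\ln(1/p)\le(1-p)(1+\ln(1/p))$ gives
$$q_i/p_i\le1/p_i\le e^{\lambda r_i}.\tag{1}$$
We number the items so that $r_1\ge r_2\ge\dots\ge r_I$. All constants in $O(\cdot)$ are absolute.

### 2.1 Relaxed Formulation

A *plan* consists of numbers $u_i(t)\in[0,1]$, with $u_i(t)=0$ for $t\ge T_i$. It selects item $i$ at epoch $t$ with probability $u_i(t)$ if the item is unsold. Define
$$x_i(0)=1,\qquad x_i(t+1)=x_i(t)\,q_i\,(1-d_iu_i(t)),$$
$$y_i(t)=x_i(t)u_i(t),\qquad U_i(t)=\sum_{s<t}u_i(s).$$
Thus $x_i(t)$ is the planned probability of being unsold, and $x_i(t+1)\ge p_ix_i(t)$. The *load* of the plan is $\max_t\sum_iw_iy_i(t)$. The relaxation is
$$\mathrm{LP}(W)=\min\Big\{\sum_i\beta^{T_i}c_i\,x_i(T_i)\ :\ \text{the plan has load at most }W\Big\}.$$
This is a linear program in $(x,y)$, and its dual is the Lagrangian relaxation with one multiplier per period. The conditional selection probabilities of any feasible policy form a plan of load at most $W$, so $\mathrm{LP}(W)\le\mathrm{OPT}(W)$.

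**Theorem 2.1 (Exact implementation)** *Let $L=\ln(2W/p_*)$. For every plan of load at most $W$ there is a randomized policy with capacity $2W+O(\sqrt{WL}+L)$ under which each item $i$ perishes with probability at most $x_i(T_i)$.*

**Theorem 2.2 (Approximate implementation)** *Let $0<\varepsilon\le1$ and $L_\varepsilon=\ln(2W/(\varepsilon p_*))$. For every plan of load at most $W$ there is a randomized policy with capacity $W+O(\sqrt{WL_\varepsilon}+L_\varepsilon)$ such that, for all $i$ and $t\le T_i$,*
$$\mathbb P(i\text{ is unsold at }t)\le x_i(t)\big(1+\varepsilon d_i\min\{U_i(t),1/r_i\}\big)\le(1+\varepsilon)\,x_i(t).$$

**Theorem 2.3 (Necessity of doubling)** *For every integer $W\ge1$ there is an instance with unit volumes, a common deadline, $q_i=1$ and $p_i\ge1/2$ in which $\mathrm{OPT}(2W-1)>\mathrm{LP}(W)$.*

The policies are explicit. With their parameters rounded to rationals, they run in time polynomial in $T$ and the input size. Applying them to an optimal plan gives two consequences.

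**Corollary 2.4** *The policy of Theorem 2.1 costs no more than the optimal policy for capacity $W$. The policy of Theorem 2.2 costs at most $1+\varepsilon$ times as much.*

**Corollary 2.5** *Fix $p_*\le1/2$ and let $W\to\infty$. The least capacity that attains $\mathrm{LP}(W)$ on all instances is $(2+o(1))W$. Capacity $(1+o(1))W$ attains $(1+\varepsilon)\mathrm{LP}(W)$, even for $\varepsilon=e^{-o(W)}$.*

We prove Theorem 2.2 first and deduce Theorem 2.1 from it.

### 2.2 Construction of the Policy

Most of the knapsack follows the plan. An item that stays unsold through many planned promotions, or that loses a sale to an overflow, moves to a small queue where it asks for promotion in every period. Two further units of space are kept for the most overdue items in that queue. This reserve is what removes all dependence on the horizon.

We will use the following lemma twice. Intervals are sets of consecutive integers.

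**Lemma 2.6 (Trimming)** *Consider a finite family of intervals $B$ with heights $\mu_B\ge0$, repetitions allowed. Suppose that every member $B$ satisfies*
$$\sum_{B':\ |B'|\le|B|,\ B'\cap B\ne\emptyset}\mu_{B'}|B'|\le A|B|.$$
*Then for every $\Theta>0$ there are subsets $B^\circ\subseteq B$ such that $|B\setminus B^\circ|\le(A/\Theta)|B|$ and $\sum_{B:\,t\in B^\circ}\mu_B\le\Theta$ for all $t$.*

*Proof.* List the intervals by nondecreasing length. Let $F_B(t)$ be the total height of the intervals that contain $t$ and are listed no later than $B$. Put $B^\circ=\{t\in B:F_B(t)\le\Theta\}$. The first claim follows from $\sum_{t\in B}F_B(t)\le A|B|$. For the second, consider the last $B$ with $t\in B^\circ$. ∎

**Parameters.** Let $\delta\in(0,1/6]$ and $\kappa\in(0,1)$, and put
$$M'=(1+6\delta)W+\frac8\delta\ln\frac1\kappa,\qquad M=M'+2,\qquad m=2+\frac{32\lambda}\delta .$$
We will choose $\delta$ and $\kappa$ so that $\kappa M\le1/20$.

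**Coins.** In period $t$, item $i$ has four independent coins:

- a *request* coin, with success probability $u_i(t)$;
- a *spontaneous* coin, with success probability $1-q_i$;
- a *promotion* coin, with success probability $d_i$;
- a *transfer* coin, with success probability $\kappa r_i$.

The item is sold if its spontaneous coin succeeds, or if it is selected and its promotion coin succeeds. This gives the correct sale probabilities. The controller tosses the request coin at the start of the period. At the end of the period it draws the other coins from their conditional law given what it has observed. We may therefore assume that it knows all past coins, including those of items that are gone.

**Compartments.** Each item has a *token*, which is in stage 1, in stage 2, or finished. All tokens start in stage 1, and they ignore deadlines. The knapsack has three compartments. At each epoch, each compartment receives a list of tokens and *places* the longest initial segment that fits.

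- The *main compartment* has capacity $M$. Its list consists of the stage-1 tokens whose request coin succeeds, in order of item number. We say that these tokens *request*, and that those not placed are *refused*.
- The *queue* has capacity $m$. Its list consists of the stage-2 tokens, in order of item number.
- The *reserve* has capacity 2. Its list consists of the eligible stage-2 tokens in order of decreasing level, as defined below, with ties broken by item number.

An available item is selected if its token is placed in some compartment.

**Transitions.** A token finishes if its spontaneous coin succeeds. Otherwise it changes state only in the following cases.

- It requests and its promotion coin succeeds. It then finishes if it was placed, and enters stage 2 if it was refused.
- It requests, its promotion coin fails, and its transfer coin succeeds. It then enters stage 2.
- It is placed in the queue and its promotion coin succeeds. It then finishes.

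Three facts follow directly. An item is unsold while its token is in stage 1, and also at the moment the token enters stage 2. The requests of token $j$ depend only on the coins of item $j$. Finally, the reserve does not affect tokens, so the states of token $j$ depend only on the coins of items $1,\dots,j$.

**Levels and eligibility.** For an item $j$ and integers $1\le s\le T$ and $h\ge0$, give the interval
$$B(j,s,h)=[\,s+h\tau_j,\ s+(h+1)\tau_j)$$
the height $w_jr_jy_j(s-1)$.

Fix $h$. The intervals of length at most $\tau$ that meet a given interval of length $\tau$ involve at most $(h+2)\tau$ values of $s$. Each value contributes at most $\sum_jw_jr_j\tau_jy_j(s-1)\le2W$ to the sum in Lemma 2.6. So the lemma applies with $A=2(h+2)W$, and we use it with
$$\Theta_h=\kappa^{-1/2}(3/2)^h .$$
A stage-2 token $j$ whose first epoch in stage 2 was $s$ has *level* $h$ during $B(j,s,h)$. It is *eligible* during $B(j,s,h)^\circ$.

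### 2.3 Calculation of the Perishing Probabilities

**Lemma 2.7 (Overflow)** *Let $\mathcal J$ be a set of items with $r_j\ge r>0$, and let $Y(t)$ be the volume they request at epoch $t$. Then $\mathbb P(Y(t)>M')\le\kappa^8$. Moreover, for a sum over any $n$ fixed epochs,*
$$\mathbb E\exp\Big(\delta r\sum_t(Y(t)-M')^+\Big)\le\exp(\kappa^8rn).$$

*Proof.* Let $\xi_j(t)$ indicate a request by token $j$. These processes are independent across items, and $\mathbb E\xi_j(t)\le y_j(t)$. Hence $\mathbb Ee^{\delta Y(t)}\le e^{(e^\delta-1)W}\le e^{\delta(1+6\delta)W}$, and Markov's inequality gives the first claim.

After each request, stage 1 ends with conditional probability at least $r$. So, given $\xi_j(t)=1$, the number of requests from $t$ on is stochastically dominated by a geometric variable $G\ge1$ of mean $1/r$. This variable satisfies $\mathbb Ee^{2\delta rG}\le1/(1-2\delta)$. For numbers $0\le a_t\le2\delta r$, telescoping therefore gives
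$$\mathbb Ee^{\sum_ta_t\xi_j(t)}=1+\sum_t(e^{a_t}-1)\,\mathbb E\Big[\xi_j(t)e^{\sum_{s>t}a_s\xi_j(s)}\Big]\le\exp\Big(\frac{\sum_ta_ty_j(t)}{1-2\delta}\Big).\tag{2}$$

Let $\varphi(v)=\delta^{-1}\ln(1+e^{\delta(v-M')})$. This function is convex and at least $(v-M')^+$. It satisfies $0\le\varphi'\le1$ and $\varphi'(v+w)\le e^\delta\varphi'(v)$ for $0\le w\le1$.

Given any numbers $f(t)$, put $a_t=\delta re^\delta w_j\varphi'(f(t))$. Then
$$\delta r\,\varphi\big(f(t)+w_j\xi_j(t)\big)\le\delta r\,\varphi(f(t))+a_t\xi_j(t).$$
By (2), the bound $e^\delta/(1-2\delta)\le1+6\delta$, and convexity,
$$\mathbb E\exp\Big(\delta r\sum_t\varphi\big(f(t)+w_j\xi_j(t)\big)\Big)\le\exp\Big(\delta r\sum_t\varphi\big(f(t)+(1+6\delta)w_jy_j(t)\big)\Big).$$
By independence, we may thus replace $\xi_j$ by $(1+6\delta)y_j$ one item at a time. The second claim follows, since $\varphi((1+6\delta)W)\le\kappa^8/\delta$. ∎

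Call an epoch *$k$-crowded* if the stage-2 tokens numbered below $k$ have total volume above $m-1$. At any other epoch, token $k$ is placed in the queue if it is in stage 2. Let $N_k[s,t)$ be the number of $k$-crowded epochs in $[s,t)$.

In the next two lemmas, $\mathbb P^\circ$ and $\mathbb E^\circ$ are conditional on fixed values of all the coins of one item $i$.

**Lemma 2.8 (Crowding)** *For every item $k$, possibly equal to $i$, and all $0\le s\le t$,*
$$\mathbb E^\circ e^{2\lambda r_kN_k[s,t)}\le e^{8\lambda}\,e^{r_k(t-s)/20}.$$

*Proof.* Write $r=r_k$, $\tau=\tau_k$, $N=N_k$ and $\mathcal J=\{j<k\}\setminus\{i\}$. Let $Y$ be as in Lemma 2.7, and let $Z(v)=(Y(v)-M')^+$.

If some request from $\mathcal J$ is refused at epoch $v$, then the placed requests from $\mathcal J$ have volume above $M-2$. So the refused volume from $\mathcal J$ is at most $Z(v)$. Similarly, at a $k$-crowded epoch the queue places a volume above $m-2$ from $\mathcal J$.

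Put $\alpha_j=\delta rw_j/(4r_j)\le1$, and let $K(v)$ be the sum of $\alpha_j$ over the stage-2 tokens of $\mathcal J$ at epoch $v$. Given the past and the current requests, the tokens move independently. Their factors in the conditional expectation of $e^{K(v+1)-K(v)}$ are bounded as follows.

- A token placed in the queue contributes $1-r_j(1-e^{-\alpha_j})\le\exp(-\delta rw_j/8)$.
- A requesting token enters stage 2 with probability at most $r_j(\kappa+\mathbf 1_{\rm refused})$. It contributes at most $\exp\big(\delta rw_j(\kappa+\mathbf 1_{\rm refused})/2\big)$.
- Any other token contributes at most 1.

Now $\delta(m-2)/8=4\lambda$ and $\kappa Y\le\kappa M+Z$. With $g(v)=\delta r(\kappa M+Z(v))$, it follows that
$$\exp\Big(K(v)+4\lambda rN[0,v)-\sum_{v'<v}g(v')\Big)$$
is a supermartingale.

For $n\ge0$, let $H_n$ be the event that $(s-(n+1)\tau,\ s-n\tau]$ contains a nonnegative epoch that is not $k$-crowded. On $H_n$, let $\sigma_n$ be the first such epoch. It is a stopping time, and $K(\sigma_n)\le\delta m/4\le9\lambda$. Optional stopping and $K\ge0$ give
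$$\mathbb E^\circ\Big[\mathbf 1_{H_n}\exp\Big(4\lambda rN[\sigma_n,t)-\sum_{\sigma_n\le v<t}g(v)\Big)\Big]\le e^{9\lambda}.$$
By Lemma 2.7 and $\kappa M\le1/20$, the sum of $g$ over all nonnegative epochs in $(s-(n+1)\tau,\,t)$ has exponential moment at most $e^{r(t-s+(n+1)\tau)/10}$. By Cauchy–Schwarz,
$$\mathbb E^\circ\big[\mathbf 1_{H_n}e^{2\lambda rN[\sigma_n,t)}\big]\le e^{9\lambda/2}\,e^{r(t-s+(n+1)\tau)/20}.$$

Epoch 0 is not crowded, so some $H_n$ occurs. For the least such $n$ we have $N[\sigma_n,t)\ge N[s,t)+n\tau-1$. Summing over $n$ and using $1\le r\tau\le2$, we obtain
$$\mathbb E^\circ e^{2\lambda rN[s,t)}\le e^{13\lambda/2+1/10}\,e^{r(t-s)/20}\sum_{n\ge0}e^{-n}\le e^{8\lambda}e^{r(t-s)/20}.\qquad∎$$

From here on, $D$ denotes a quantity bounded by a fixed power of $2W/p_*$. It may change from line to line, and it does not depend on $\delta$ or $\kappa$.

**Lemma 2.9 (Loss in stage 2)** *Fix the coins of item $i$ so that its stage 1 ends in period $s-1$ and all its later spontaneous and promotion coins fail. Let $H$ be an event on which token $i$ enters stage 2 at epoch $s$. Let $R(t)$ be the number of epochs in $[s,t)$ at which this token is placed nowhere. Then, for all $t\ge s$,*
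$$\mathbb E^\circ\Big[\mathbf 1_H\big((q_i/p_i)^{R(t)}-1\big)\Big]\le D\kappa^{1/8}\,\frac{d_i}{r_i}\,\mathbb P^\circ(H)^{1/4}.$$

*Proof.* We first show that, for $j\ne i$ and $v\in B(j,s',h)$,
$$\mathbb P^\circ(j\text{ enters stage 2 at }s'\text{ and is still there at }v)\le2e^{4\lambda}\kappa\,r_jy_j(s'-1)\,(2/5)^h.\tag{3}$$
Let $F$ be the event that the items of $\{k<j\}\setminus\{i\}$ request more than $M'$ at epoch $s'-1$. Token $j$ can be refused at that epoch only on $F$. Condition on the coins of all items other than $j$. By (1), the conditional probability of the event in (3) is at most
$$y_j(s'-1)\,r_j(\kappa+\mathbf 1_F)\ p_j^{\,v-s'}e^{\lambda r_jN_j[s',v)}.$$
By Lemma 2.7, the $L^2$ norm of $\kappa+\mathbf 1_F$ is at most $2\kappa$. Cauchy–Schwarz and Lemma 2.8 now give (3), because $p_j\le e^{-r_j}$, $r_j(v-s')\ge h$ and $e^{-39/40}<2/5$.

By (3) and Lemma 2.6, the eligible tokens other than $i$ of level at least $h$ have, at any epoch, expected volume at most
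$$\sum_{h'\ge h}2e^{4\lambda}\kappa\,(2/5)^{h'}\Theta_{h'}=5e^{4\lambda}\kappa^{1/2}(3/5)^h .$$
For $v\in B(i,s,h)$, let $X_v$ be the event that this volume exceeds 1 at epoch $v$, or that $v\notin B(i,s,h)^\circ$. On $H\setminus X_v$, token $i$ is placed in the reserve. By Markov's inequality and Lemma 2.6, the average of $\mathbb P^\circ(X_v)$ over $B(i,s,h)$ is at most
$$5e^{4\lambda}\kappa^{1/2}(3/5)^h+2(h+2)W\kappa^{1/2}(2/3)^h\le D\kappa^{1/2}(0.7)^h.\tag{4}$$

On $H$ we have $R(v)\le N_i[s,v)$. Telescoping, (1), and $q_i/p_i-1\le d_i/p_*$ give
$$(q_i/p_i)^{R(t)}-1\le\frac{d_i}{p_*}\sum_{v\ge s}\mathbf 1_{X_v}\,e^{\lambda r_iN_i[s,v)}.$$
Multiply by $\mathbf 1_H$ and apply Hölder's inequality with exponents $4,4,2$ to each term. By Lemma 2.8, inequality (4) and concavity of the fourth root, the expectation is at most
$$\frac{d_i}{p_*}\,\mathbb P^\circ(H)^{1/4}\sum_{h\ge0}\tau_i\,\big(D\kappa^{1/2}(0.7)^h\big)^{1/4}\,e^{4\lambda}e^{(h+1)/20}.$$
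The lemma follows, since $(0.7)^{1/4}e^{1/20}<1$ and $\tau_i\le2/r_i$. ∎

*Proof of Theorem 2.2.* Fix an item and drop its subscript. Let $z(s)$ be the probability that its token is in stage 1 at epoch $s$, and put $\zeta(s)=z(s)/x(s)$. The token enters stage 2 at epoch $s+1$ through its transfer coin with probability
$$\pi(s)=z(s)u(s)\,p\,\kappa r .$$
Since $z(s+1)=z(s)q(1-du(s))-\pi(s)$, we have
$$\zeta(s)-\zeta(s+1)=\pi(s)/x(s+1)\le\kappa ru(s).\tag{5}$$

The only other way to enter stage 2 at $s+1$ is through a refusal. It requires an event of the item's own coins that has probability $z(s)u(s)qd\le\pi(s)\,d/(\kappa p_*r)$. Given those coins, the refusal has probability at most $\kappa^8$ by Lemma 2.7.

Now fix the coins of the other items, and the item's own coins up to period $s$, so that its token enters stage 2 at $s+1$. As long as the item is unsold, its token stays in stage 2. All placements therefore agree with those of the run in which its later spontaneous and promotion coins all fail. Hence the item is unsold at $t$ with conditional probability $p^{t-s-1}(q/p)^{R(t)}$, where $R(t)$ is computed in that run.

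Applying Lemma 2.9 to both ways of entering, we find that the item is unsold at $t$ with probability at most
$$z(t)+\sum_{s<t}\pi(s)\,p^{t-s-1}\Big[1+D\kappa^{1/8}\frac dr+\frac d{\kappa p_*r}\big(\kappa^8+D\kappa^2\big)\Big].$$
With a larger $D$, the bracket is at most $1+D\kappa^{1/8}d/r$. Also $x(s+1)p^{t-s-1}\le x(t)$. By (5), the probability is therefore at most
$$x(t)\Big(1+(1-\zeta(t))\,D\kappa^{1/8}\frac dr\Big),\qquad\text{where }1-\zeta(t)\le\min\{1,\,rU(t)\}.$$

Take $\delta=\min\{1/6,\sqrt{L_\varepsilon/W}\}$ and $\kappa=e^{-CL_\varepsilon}$. Then $M=O(C(W+L_\varepsilon))$. A large enough absolute constant $C$ thus gives both $\kappa M\le1/20$ and $D\kappa^{1/8}\le\varepsilon$. The capacity used is $M+m+2=W+O(\sqrt{WL_\varepsilon}+L_\varepsilon)$. ∎

### 2.4 Removal of the Error

We pay for the error in Theorem 2.2 with a few extra promotions. This is impossible for an item that the plan almost never rests, so such items receive a compartment of their own.

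*Proof of Theorem 2.1.* Let $\gamma=1/(4W)$ and $n_i=\min\{T_i,\tau_i\}$. Call an interval $B$ *slack* for item $i$ if $\sum_{t\in B}(1-u_i(t))\ge\gamma|B|$. Let $\ell_i$ be the largest $t\in\{0,\dots,n_i\}$ for which $[0,t)$ is slack. The item is *loose* if $\ell_i=n_i$, and *tight* otherwise. A tight item satisfies
$$U_i(t)>(1-\gamma)t\qquad\text{for }\ell_i<t\le n_i.\tag{6}$$
Put $\omega_i=\ell_i$ for a tight item, and $\omega_i=\min\{U_i(T_i),1/r_i\}\le n_i$ for a loose item.

**Step 1: an improved plan.** We assign disjoint *blocks* to each item. A tight item has the single block $[0,\ell_i)$, or none if $\ell_i=0$. A loose item has the blocks $[0,n_i),[n_i,2n_i),\dots$, up to but excluding the first interval that is not slack or is not contained in $[0,T_i)$.

For a block $B=[b,b+n)$ of item $i$, let $a_B$ be the sum of $u_i$ over the doubled block $[b,b+2n)$. Summing over the blocks of item $i$, we have
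$$\tfrac34\,\omega_i\le\sum_Ba_B\le2U_i(T_i).\tag{7}$$
The upper bound holds because each epoch lies in at most two doubled blocks of the item. For a tight item, the lower bound follows from (6) at $t=\ell_i+1$. For a loose item there are two cases. If the first excluded interval is not slack, the last block has $a_B\ge(1-\gamma)n_i$. Otherwise the doubled blocks cover $[0,T_i)$.

Give $B$ the height $\mu_B=w_ix_i(b)a_B/|B|$. Since $n\le\tau_i$, inequality (1) gives $x_i(t)\ge e^{-4\lambda}x_i(b)$ on the doubled block. Hence
$$\mu_B|B|\le e^{4\lambda}\sum_{b\le t<b+2n}w_iy_i(t).$$
All blocks of length at most $n$ that meet $B$ have their doubles inside one interval of length $4n$. So Lemma 2.6 applies to the family of all blocks with $A=8e^{4\lambda}W$. Take $\Theta=2A/\gamma$. For each block $B$ of item $i$, define
$$\tilde u_i(t)=u_i(t)+(1-u_i(t))\,\frac{a_B}{\Theta|B|}\qquad(t\in B^\circ),$$
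and let $\tilde u_i=u_i$ elsewhere.

This is a plan, because $a_B\le2|B|$ and $\Theta\ge2$. Its load is at most $W+1$, because $\tilde x_i\le x_i$, $x_i$ is nonincreasing, and the trimmed heights sum to at most $\Theta$. Each block is slack and loses at most $\gamma|B|/2$ epochs to trimming. With $\eta=3\gamma/(8\Theta)$, inequality (7) therefore gives
$$\eta\,\omega_i\le\tilde U_i(T_i)-U_i(T_i)\le U_i(T_i).$$
Since $(1-d\tilde u)/(1-du)\le e^{-d(\tilde u-u)}$, we conclude that
$$\tilde x_i(T_i)\le x_i(T_i)\,e^{-\eta d_i\omega_i}.\tag{8}$$

**Step 2: a compartment for the tight items.** Add a compartment of capacity $W+3$. List the tight items by nondecreasing $\ell_i$. At each epoch, admit waiting items in this order for as long as the next one fits.

An admitted item $j$ keeps its space for $\min\{G_j,T_j\}$ periods, where $G_j$ is the time of the first success in a fresh sequence of coins with success probability $r_j$. From admission on, the item is selected and these coins govern its sale. If the item is gone, it still takes its turn and the coins are simulated.

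Let $S_i$ be the admission epoch of item $i$. We claim that
$$\mathbb ES_i\le11e^\lambda W^2\ell_i.\tag{9}$$
Among $i$ and its predecessors in the list, call $j$ *long* if $n_j>\ell_i$ and $r_j\ell_i\le\gamma$, and *short* otherwise.

A long item has $x_j\ge1-\gamma$ on $[0,\ell_i]$. By (6), it satisfies $\sum_{t\le\ell_i}y_j(t)\ge(1-\gamma)^2(\ell_i+1)$. The load bound then shows that the long items have total volume at most $W/(1-\gamma)^2\le W+1$.

A short item has $n_j\le2\ell_i/\gamma$. By (1) and (6), it satisfies $\sum_{t<n_j}y_j(t)\ge\frac34e^{-\lambda}n_j$. The load bound now gives
$$\sum_{j\text{ short}}w_jn_j\le\tfrac43e^\lambda\,W\cdot2\ell_i/\gamma\le11e^\lambda W^2\ell_i .$$

In every period before $S_i$, predecessors of $i$ occupy a volume above $W+2$, so short items occupy a volume above 1. Therefore $S_i\le\sum_{j\text{ short}}w_j\min\{G_j,T_j\}$. Since $\mathbb E\min\{G_j,T_j\}\le n_j$, this proves (9).

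**Step 3: the policy.** Alongside the new compartment, run the policy of Theorem 2.2 for the plan $\tilde u$, with load bound $W+1$ and $\varepsilon=\eta/(11e^\lambda W^2)$. After an item is admitted to the new compartment, its token continues on simulated coins. Since $\ln(1/\varepsilon)=O(L)$, the total capacity is $2W+O(\sqrt{WL}+L)$.

By Theorem 2.2, a loose item perishes with probability at most $\tilde x_i(T_i)(1+2\varepsilon d_i\omega_i)$.

For a tight item, $S=\min\{S_i,T_i\}$ is independent of $G_i$ and of all token coins. By Theorem 2.2 and (9), the item perishes with probability at most
$$\mathbb E\big[\tilde x_i(S)(1+\varepsilon d_iS)\,p_i^{T_i-S}\big]\le\tilde x_i(T_i)(1+\eta d_i\ell_i).$$

In both cases the probability is at most $\tilde x_i(T_i)(1+\eta d_i\omega_i)$. By (8), this is at most $x_i(T_i)$. ∎

## 3 Worst-Case Examples

All examples have unit volumes and $\beta=1$. In the first, the plan lends the space of $W$ slow items to fast ones. A real policy cannot count on that space becoming free.

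*Proof of Theorem 2.3.* Let $n$ be large. All items have $q_i=1$ and deadline $T=8Wn$. There are $W$ *slow* items, with $p_i=\rho=(2W)^{-1/n}\ge1/2$ and a cost $c$ to be chosen. There are $N=(W-1)T/2+1$ *fast* items, with $p_i=1/2$ and cost 1.

Consider the plan given by the conditional selection probabilities of the following rule. Slow items are always selected. Each fast item is selected from a uniformly random epoch of $[n,T-n)$ until it is sold.

Before epoch $n$, the expected selected volume is at most $W$. From then on it is at most
$$W\rho^n+\frac{2N}{T-2n}\le\frac12+\Big(W-\frac12\Big)=W .$$
Every fast item perishes with probability at most $2^{-n}$. Hence $\mathrm{LP}(W)\le cW\rho^T+N2^{-n}$.

Now take a policy with capacity $2W-1$ that never rests an unsold slow item. With probability $\rho^{WT}=(2W)^{-8W^2}$, all promotion coins of the slow items fail. This event is independent of the coins of the fast items. On it, the fast items receive at most $(W-1)T$ promotions, so their conditional expected number of sales is at most $N-1$. The policy therefore costs at least
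$$cW\rho^T+(2W)^{-8W^2}.$$
Fix $n$ so large that $N2^{-n}<(2W)^{-8W^2}$. This cost then exceeds $\mathrm{LP}(W)$ for every $c$.

Every other policy lets strictly more than $W\rho^T$ slow items perish in expectation. There are finitely many deterministic policies, so for large $c$ all deterministic policies of this kind also cost more than $cW\rho^T+N2^{-n}$. Some deterministic policy is optimal, and the theorem follows. ∎

Three smaller examples show that a bounded ratio to the relaxation requires some extra space, that the amount must depend on $p_*$, and that the MPI heuristic cannot replace our policies.

**Proposition 3.1**

*(a) The ratio $\mathrm{OPT}(1)/\mathrm{LP}(1)$ is unbounded on instances with two items and $p_i=1/2$.*

*(b) For every integer $k\ge1$ there is an instance with $T=2$ and $p_*=(2k+1)^{-(k+3)}$ in which $\mathrm{OPT}(k)\ge3\,\mathrm{LP}(1)$. Thus, for $W=1$, the capacity in Theorems 2.1 and 2.2 must be $\Omega(L/\ln L)$ as $p_*\to0$.*

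*(c) For every integer $k\ge1$, the ratio of the cost of the MPI heuristic with capacity $k$ to $\mathrm{OPT}(1)$ is unbounded on instances with $p_i\ge1/2$.*

*Proof.* (a) Take $q_i=1$, unit costs and a common deadline $T\ge2$. For both items, let $u(0)=1/2$, $u(1)=2/3$, and $u(t)=1$ for $2\le t<T$. This plan has load 1 and cost $4\cdot2^{-T}$. A policy with capacity 1 makes at most $T$ promotions, so it leaves an item unsold with probability at least $T2^{-T}$.

(b) Take $N=2k+1$ items with $q_i=1/N$, $p_i=p_*$, deadline 2 and unit costs. The plan that rests every item at epoch 0 and selects every item at epoch 1 has load 1 and cost $p_*$. A policy with capacity $k$ rests at least $k+1$ items at epoch 0. With probability at least $N^{-(k+1)}$, some $k+1$ of them stay unsold, and one of these is rested again. Hence $\mathrm{OPT}(k)\ge N^{-(k+2)}=Np_*$.

(c) For $q_i=\beta=1$, the index of [11, Proposition 2.2] equals $c_i(1-p_i)$. Take one item with $p_i=1/2$, cost 1 and deadline $n$. Add $k$ items with $p_i=1-1/(2kn)$, cost $2kn$ and a distant deadline. These have the higher index. With probability at least $1/2$ they all stay unsold for $n$ periods, in which case the first item is never selected. So the heuristic costs at least $1/2$.

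With capacity 1, give priority to the first item and then promote the others one by one. As their deadline grows, the cost of this policy tends to $2^{-n}$. ∎

Theorem 2.3 is a lower bound against the relaxation. We do not know whether a polynomial-time policy can match $\mathrm{OPT}(W)$ itself with substantially less than twice the space.
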